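# The critical temperature of multicategory coherence learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise coherence loss and the multiclass $\mathcal C$-loss are Fisher-consistent at every positive temperature. Their zero-temperature limits, the Weston–Watkins and Crammer–Singer hinge losses, are not. We ask how fast the temperature $T_n$ can be lowered as the sample size $n$ grows, and we answer this exactly for Matérn kernels of integer Sobolev order $s>d/2$ on $\mathbb R^d$. Suppose that the regularization parameter satisfies $\lambda_n\to0$ and $\lambda_nn^{2s/d}\to\infty$. Then either coherence classifier is Bayes-consistent for all distributions with an input density if and only if $\lambda_nT_nn^{2s/d}\to\infty$. No smoothness of the density or of the class probabilities is assumed. When the condition fails, so does consistency, on every such distribution whose hinge minimizers tie the best class with a worse one. This includes the two support vector machines themselves. The constrained coherence loss, in contrast, can be cooled at any rate.

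*Keywords:* Multiclass margin classification; Coherence losses; Multicategory hinge losses; Bayes consistency; Sobolev kernels

## 1. Introduction

The three best-known multicategory support vector machines (SVMs) are those of Lee et al. [13], Weston and Watkins [19], and Crammer and Singer [4]. Only the first has a Fisher-consistent loss [14,17,20]. For the other two, the minimizer of the expected loss can give the same score to the most probable class and to a less probable one.

Zhang et al. [21] smoothed all three hinge losses with the coherence function of [22], which has a temperature parameter $T$. They proved that the smoothed losses are Fisher-consistent for every $T>0$. They also showed that their multiclass $\mathcal C$ learning method tends to the Crammer–Singer SVM as $T\to0$ on a fixed sample. So the limits $n\to\infty$ and $T\to0$ appear to conflict. In this paper we determine the temperature, as a function of the sample size, at which consistency is lost.

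### 1.1. Multicategory coherence learning

Let $(x_i,c_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,m\}$, where $m\ge3$. Write $P(x)$ for the vector with entries $P_c(x)=\Pr(Y=c\mid X=x)$. Margin vectors lie in $\mathcal G=\{g\in\mathbb R^m:\sum_jg_j=0\}$. The constrained, pairwise and maximum pairwise coherence losses of [21] are

$$
\begin{aligned}
L_T(g,c)&=T\sum_{j\ne c}\log\big(1+e^{(1+g_j)/T}\big),\\
G_T(g,c)&=T\sum_{j\ne c}\log\big(1+e^{(1+g_j-g_c)/T}\big),\\
C_T(g,c)&=T\log\Big(1+\sum_{j\ne c}e^{(1+g_j-g_c)/T}\Big).
\end{aligned}
$$

The last is the multiclass $\mathcal C$-loss, also known as the softmax-margin loss [9]. At $T=0$ we define the three losses by their limits, which are the hinge losses of [13], [19] and [4], respectively. We write $\psi_c^T(g)$ for whichever loss is under discussion.

Let $\mathcal H$ be the space of $\mathcal G$-valued functions whose coordinates lie in the reproducing kernel Hilbert space of a kernel $K$. The estimator $\hat g=\hat a+\hat h$ is any measurable solution of

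$$
\min_{a\in\mathcal G,\;h\in\mathcal H}\ \frac{\lambda_n}2\|h\|^2+\frac1n\sum_{i=1}^n\psi^{T_n}_{c_i}\big(a+h(x_i)\big). \tag{1}
$$

For $C_T$ this is problem (18) of [21]. A solution exists when every class occurs in the sample, and otherwise we put $\hat g=0$. The classifier is $\hat\phi(x)=\operatorname{argmax}_j\hat g_j(x)$, with any rule for breaking ties. We assume the following throughout.

* **(A1)** $X$ has a Lebesgue density $f$, and every class has positive probability.
* **(A2)** $K$ is the fundamental solution of $(1-\Delta)^s$ on $\mathbb R^d$, for an integer $s>d/2$. Thus $\langle h,\varphi\rangle=\sum_{j=0}^s\binom sj\int D^jh\cdot D^j\varphi$, where $D^j$ is the array of $j$th derivatives.
* **(A3)** The sequences $T_n\ge0$ and $\lambda_n>0$ are deterministic, $T_n\to0$, $\lambda_n\to0$, and $\lambda_nn^{2s/d}\to\infty$.

The kernel in (A2) is the Matérn kernel of smoothness $s-d/2$. For odd $d$ and $s=(d+1)/2$ it is the Laplace kernel. Any fixed bandwidth can be absorbed by rescaling.

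**Definition 1.** The method (1) is *Bayes-consistent* for a distribution if its expected excess error
$$\mathcal R_n=\mathbb E\big[\max_cP_c(X)-P_{\hat\phi(X)}(X)\big]$$
tends to zero. Here $X$ is independent of the sample.

The usual proof of consistency fixes a loss, shows that the surrogate risk converges to its minimum, and then applies a calibration inequality [16,17,20]. This gives little when $T_n\to0$, because a wrong prediction at a tie costs only $O(T_n)$ in surrogate risk. One would need an excess surrogate risk of order $o(T_n)$, and (A1) provides no rate.

In the other direction, failure of Fisher consistency shows that *some* sequence of near-minimizers classifies badly. It does not say whether the solutions of (1) do. Glasmachers [10] claimed that the Crammer–Singer SVM is universally consistent and withdrew the claim in an erratum. Doğan et al. [5] showed that some SVMs with inconsistent losses are consistent when the kernel changes with $n$. The population minimizers are well understood [14,18,21], but they do not show how a fitted classifier breaks their ties.

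The closest lower bounds concern regression. Interpolation in Sobolev spaces is inconsistent in a range of settings [2,12,15]. Haas et al. [11] proved that kernel ridge regression on the sphere is inconsistent when the ridge parameter is $O(n^{-2s/d})$. These results rest on overfitting of the training loss, which (A3) excludes, and they do not bound the classification error.

### 1.2. Contributions and outline

We show that $G_T$ and $C_T$ have the critical temperature

$$
T_n^*=\frac1{\lambda_nn^{2s/d}}.
$$

If $T_n/T_n^*\to\infty$, the classifier is Bayes-consistent for every distribution satisfying (A1). If $T_n=O(T_n^*)$ and ties occur with positive probability, the excess error stays bounded away from zero. At $T_n=0$, the second statement shows that the Weston–Watkins and Crammer–Singer SVMs are themselves inconsistent. We know of no earlier proof of this for inputs with a density.

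The proofs analyze the optimality equation of (1) near a single test point. They use energy estimates, decay across scales and a blow-up argument, which are standard tools of elliptic regularity theory [8].

Section 2 describes the ties and treats the points where there are none. Section 3 states the results on the critical temperature, and Section 4 concludes. The appendices contain the proofs.

## 2. Ties in the hinge minimizers

For a probability vector $p$, let $R_p^T(g)=\sum_cp_c\psi_c^T(g)$. Let $F(p)$ be the set of minimizers of the hinge risk $R_p^0$ on $\mathcal G$. It is a nonempty polyhedron.

**Definition 2.** The vector $p$ is *resolved* if $\operatorname{argmax}g\subseteq\operatorname{argmax}p$ for every $g\in F(p)$. It is *tied* if it has a unique largest entry $p_l$ and there is a class $k\ne l$ with $p_k>0$ such that $g_k=g_l$ for every $g\in F(p)$.

The next proposition collects the cases that we need. Parts (i) and (ii) are essentially in [13,21], and part (iii) uses the integrality property found by Wang and Scott [18].

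**Proposition 3.** *Suppose that $p_1\ge p_2\ge\dots\ge p_m$.*

(i) *For $L_0$, every $p$ is resolved.*

(ii) *For $C_0$, $p$ is resolved if $p_1>1/2$. It is tied if and only if $p_2<p_1<1/2$.*

(iii) *For $G_0$, $p$ is tied if $p_2<p_1<1/2$ and $3p_2>1+m(1-p_1-p_2)$.*

Thus for $G_0$ and $C_0$ the tied vectors contain a nonempty open subset of the simplex, for every $m\ge3$. At resolved points the rate of cooling does not matter.

**Theorem 4.** *For each of the three losses,*
$$\Pr\big(P(X)\text{ is resolved and }\hat\phi(X)\notin\operatorname{argmax}P(X)\big)\to0.$$
*In particular, the method based on $L_T$ is always Bayes-consistent.*

## 3. The critical temperature

In this section the loss is $G_T$ or $C_T$.

### 3.1. Cooling above the critical temperature

Although a wrong prediction may have small excess surrogate risk, it cannot have a small gradient. The following bound does not depend on the temperature.

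**Proposition 5.** *For every $T>0$, every $p$ and $g$, and every $k\in\operatorname{argmax}g$,*
$$\max_cp_c-p_k\le\sqrt2\,|\nabla R_p^T(g)|.$$

**Theorem 6.** *If $T_n/T_n^*\to\infty$, then $\mathbb E\,|\nabla R^{T_n}_{P(X)}(\hat g(X))|\to0$. Hence the method is Bayes-consistent for every distribution satisfying* (A1).

The proof shows that the score differences which decide a tie at $x$ are of order $T_n$. To leading order they are determined by the data within distance of order $r_n=(\lambda_nT_n)^{1/(2s)}$ of $x$. Much larger errors elsewhere die out before they reach $x$. The number of sample points at that distance is of order $nr_n^d=(T_n/T_n^*)^{d/(2s)}$, which explains the threshold.

### 3.2. Cooling at or below the critical temperature

**Theorem 7.** *Suppose that $P(X)$ is tied with positive probability. If $T_n/T_n^*$ is bounded along a sequence of sample sizes, then $\liminf\mathcal R_n>0$ along that sequence. In particular, this holds for the Weston–Watkins and Crammer–Singer SVMs.*

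Here a cluster of boundedly many sample points next to $x$ is enough to give a worse class a strictly higher score than the best class. Such a cluster occurs with probability bounded away from zero. Combining Proposition 3 with Theorems 6 and 7 gives our main result.

**Corollary 8.** *For $G_T$ and for $C_T$, the following are equivalent.*

(a) *The method is Bayes-consistent for every distribution satisfying* (A1).

(b) *It is Bayes-consistent for at least one such distribution in which $P(X)$ is tied with positive probability.*

(c) $\lambda_nT_nn^{2s/d}\to\infty$.

**Table 1.** Cooling schedules that give consistency for all distributions, under (A1)–(A3).

| Loss | SVM at $T=0$ | Necessary and sufficient condition |
|---|---|---|
| $L_T$ | Lee–Lin–Wahba | none |
| $G_T$ | Weston–Watkins | $T_n/T_n^*\to\infty$ |
| $C_T$ | Crammer–Singer | $T_n/T_n^*\to\infty$ |

**Remark 1.** Take the customary SVM scaling $\lambda_n=1/n$. For the Laplace kernel in odd dimension, $T_n^*=n^{-1/d}$. For $d=1$ and $s=2$, $T_n^*=n^{-3}$. Smoother kernels therefore permit much faster cooling.

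**Remark 2.** Let $\hat h_T$ and $\hat h_0$ be computed from the same sample at temperatures $T$ and $0$. Since $0\le\psi^T_c-\psi^0_c\le mT$, strong convexity gives $\|\hat h_T-\hat h_0\|^2\le mT/\lambda_n$. In the second example of Remark 1 with $T_n=n^{-2}$, the two functions differ by $O(n^{-1/2})$. Nevertheless one classifier is consistent and the other is not. So the convergence of minimizers in Theorem 15 of [21] does not carry over to the classifiers uniformly in $n$.

## 4. Conclusion

We have located the temperature at which the pairwise and maximum pairwise coherence classifiers acquire the inconsistency of their hinge limits. At a tie, the effective regularization parameter is the product $\lambda_nT_n$. An SVM therefore breaks its ties as if it were unregularized, for every $\lambda_n$ in the range (A3).

The proofs use the locality of the norm in (A2). They do not cover fractional $s$ or the Gaussian kernel. Below the critical temperature we also make no claim at points that are neither resolved nor tied, such as $p=(1/2,1/4,1/4)$ for the $\mathcal C$-loss.

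## Appendix A. Properties of the losses

In the appendices we write $\lambda,T$ for $\lambda_n,T_n$, and $e_j$ for the $j$th unit vector. The letter $A$ denotes a constant that may change from line to line. It may depend on $m,d,s$, the distribution and the test point, but not on $n$. Dependence on other parameters is shown by a subscript.

### A.1. The proof of Proposition 3

(i) We have $R_p^0(g)=\sum_j(1-p_j)(1+g_j)_+\ge m(1-p_1)$, with equality at $g=me_1-\mathbf 1$. Equality forces $g_j\le-1$ whenever $p_j<p_1$. Since $\max_jg_j\ge0$, the vector $p$ is resolved.

(ii) Let $g_j$ be a largest coordinate of $g$, let $g'=\max_{c\ne j}g_c$, and put $t=g_j-g'$. Then
$$R_p^0(g)=1+(1-2p_j)t+p_j(t-1)_++\sum_{c\ne j}p_c(g'-g_c).$$
If $p_1>1/2$, every minimizer has $j=1$ and $t=1$. If $p_1=1/2$, some minimizer does, so $p$ is not tied. If $p_1<1/2$, then
$$F(p)=\{g\in\mathcal G:\ g_c=\textstyle\max_jg_j\text{ whenever }p_c>0\}. \tag{2}$$
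These three cases give (ii).

(iii) For this loss, $\psi^0_c(g)+1$ is the value at $t=g_c$ of $\sum_j(1+g_j-t)_+$, which is strictly decreasing for $t\le\max_jg_j$. Hence
$$g_l\ge g_k\iff\psi_l^0(g)\le\psi_k^0(g). \tag{3}$$
Exchanging two coordinates now shows that $p_l>p_k$ implies $g_l\ge g_k$ on $F(p)$.

Suppose that a minimizer has $g_1>g_2$. The loss is invariant under adding a constant to all coordinates, so we may drop the sum-to-zero constraint. If $t$ is uniform on $[0,1]$, the vector $(\lfloor g_j+t\rfloor)_j$ has expected risk $R^0_p(g)$, because the hinge function is affine between consecutive integers. So there is an integer minimizer with $g_1\ge g_2+1$.

If this minimizer has $g_j\ge g_2$ for some $j\ge3$, its risk is at least $3p_2$. That exceeds the risk $1+m(1-p_1-p_2)$ of $(1,1,0,\dots,0)$. Otherwise, lowering $g_1$ to $g_2$ changes the risk by at most $p_1-(1-p_1)<0$. Both cases contradict minimality, so $g_1=g_2$ on $F(p)$. □

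### A.2. The proof of Proposition 5

Let $l\in\operatorname{argmax}p$, and assume $k\ne l$. Put $w=e_k-e_l$, and let $\bar g$ be $g$ with $g_k$ and $g_l$ replaced by their average. Since $g_k\ge g_l$, convexity gives $\nabla R_p^T(g)\cdot w\ge\nabla R_p^T(\bar g)\cdot w$. By symmetry, the right side equals $(p_l-p_k)\,\nabla\psi_l^T(\bar g)\cdot w$.

It remains to show that $\nabla\psi_l^T(\bar g)\cdot w\ge1$. For $G_T$, the summand $j=k$ contributes $2/(1+e^{-1/T})\ge1$, and the others contribute positive amounts. For $C_T$, the derivative is $1+\omega_k-\omega_l$, where $\omega_j\propto\exp((\mathbb I_{\{j\ne l\}}+\bar g_j)/T)$. Here $\omega_k>\omega_l$. □

### A.3. Reduced losses

Expanding the products inside the logarithms shows that each of the three losses has the form
$$\psi_c^T(g)=T\log\sum_{\alpha\in\mathcal A_c}e^{\ell_\alpha(g)/T},\qquad\psi_c^0(g)=\max_{\alpha\in\mathcal A_c}\ell_\alpha(g).$$
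The $\ell_\alpha$ are affine functions on $\mathcal G$ with gradients $b_\alpha\in\mathcal G$, and $\log|\mathcal A_c|\le m$.

The subgradients of $\psi_c^T$ at $g$ are the vectors $\sum_\alpha\omega_\alpha b_\alpha$ for certain probability vectors $\omega$, which we call *weights*. For $T>0$ the weights are proportional to $e^{\ell_\alpha(g)/T}$. For $T=0$ they are arbitrary subject to being supported on the maximizing indices. The entropy of $\omega$ is at most $m$, so in both cases
$$\sum_\alpha\omega_\alpha\ell_\alpha(g)\ge\psi_c^0(g)-mT. \tag{4}$$

The hyperplanes $\{\ell_\alpha=\ell_{\alpha'}\}$ cut $\mathcal G$ into finitely many relatively open cells, and every $F(p)$ is a union of cells. So $F(p)$ takes finitely many values (compare [7]). The *type* of $p$ is the pair $(S,F)$, where $S$ is the support of $p$ and $F=F(p)$. For each type we fix the following objects:

* a point $g^*$ in the relative interior of $F$;
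* the space $V=\operatorname{span}(F-g^*)$, its orthogonal complement $W$ in $\mathcal G$, and the orthogonal projection $\Pi$ onto $W$;
* the sets $\mathcal A_c^*=\{\alpha\in\mathcal A_c:\ell_\alpha(g^*)=\psi_c^0(g^*)\}$ of *active* indices.

The *reduced losses* of the type are
$$\sigma_c^T(u)=T\log\sum_{\alpha\in\mathcal A_c^*}e^{b_\alpha\cdot u/T},\qquad\sigma_c^0(u)=\max_{\alpha\in\mathcal A_c^*}b_\alpha\cdot u.$$
Thus $\sigma^0_c$ is the directional derivative of $\psi_c^0$ at $g^*$. For a probability vector $q$ we put $\sigma_q^T=\sum_cq_c\sigma_c^T$. As in (4), every $\xi\in\partial\sigma_c^T(u)$ satisfies
$$\xi\cdot u\ge\sigma_c^0(u)-mT,\qquad\xi\cdot w\le\sigma_c^0(w)\ \text{ for all }w. \tag{5}$$

**Lemma 9.** *Let $p$ have type $(S,F)$. There are $\kappa>0$ and $z^*\in W$ such that:*

(a) *$\sigma_p^0\ge0$ on $\mathcal G$, and $\sigma_p^0(u)\ge\kappa|u|$ for $u\in W$;*

(b) *for $c\in S$ and $v\in V$, the number $b_\alpha\cdot v$ is the same for all $\alpha\in\mathcal A_c^*$;*

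(c) *$\nabla\sigma_p^1(z^*)=0$, and $\nabla\sigma_p^1(z^*+z)\cdot z\ge\kappa|z|^2/(1+|z|)$ for $z\in W$.*

**Proof.** For small $u$ we have $R_p^0(g^*+u)=R_p^0(g^*)+\sigma_p^0(u)$. Since $g^*$ is a relative interior point of $F$, the function $\sigma_p^0$ is nonnegative and vanishes exactly on $V$. Homogeneity gives (a).

For $v\in V$, the nonnegative numbers $\sigma_c^0(v)+\sigma_c^0(-v)$ have $p$-average zero. This gives (b), and it follows that $\sigma_p^1$ is invariant under translation by $V$.

Since $\sigma_p^1\ge\sigma_p^0$, the function $\sigma^1_p$ has a minimizer $z^*$ on $W$, which is then a minimizer on $\mathcal G$. Its second derivative in a direction $w$ is a $p$-average of variances of $b_\alpha\cdot w$ under strictly positive weights. If this vanishes, then $\sigma_p^0(w)=-\sigma_p^0(-w)$, so $w\in V$. Hence the Hessian is positive definite on $W$. This proves (c) for $|z|\le1$, after decreasing $\kappa$. Monotonicity of the derivative along rays gives the rest. □

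**Lemma 10.** *Let $p$ be tied for $G_0$ or $C_0$, with $l,k$ as in Definition 2. There are a probability vector $q$ supported in $S$ and a vector $w\in W$ such that*
$$\sigma_q^0(w)<0,\qquad\text{and}\qquad\sigma_q^0(u)\ge0\ \text{ whenever }u_l\ge u_k.$$

**Proof.** For $C_0$, equation (2) shows that $V$ consists of the vectors that are constant on $S$, and that $\sigma_k^0(u)=\max_{j\in S\setminus\{k\}}u_j-u_k$. Take $q=e_k$ and $w=e_k-|S|^{-1}\sum_{j\in S}e_j$.

For $G_0$, take $q=p+p_l(e_k-e_l)$ and $w=e_k-e_l$. Then $w\in W$, because $g_k=g_l$ on $F$. If $u_l\ge u_k$, then (3) gives $\sigma_k^0(u)\ge\sigma_l^0(u)$, so $\sigma_q^0(u)\ge\sigma_p^0(u)\ge0$. Moreover $g_k^*=g_l^*=\max_jg_j^*$. Hence $\sigma_c^0(w)=0$ for $c\ne k,l$, and $\sigma_k^0(w)\le-2$. Since $q_l=0$, we get $\sigma_q^0(w)<0$. □

## Appendix B. The proof of Theorem 4

Comparing the solution of (1) with zero gives $\|\hat h\|_\infty\le A\|\hat h\|\le A\lambda^{-1/2}$. It also bounds the empirical loss by $A$. We have $\sum_c\psi_c^0(a)\ge\max_ja_j\ge|a|/A$ on $\mathcal G$, and the class frequencies converge to positive limits. Since the losses are Lipschitz, it follows that with probability tending to one,
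$$|\hat a|+\|\hat h\|_\infty\le A\lambda^{-1/2}. \tag{6}$$

The optimality conditions provide uniformly bounded subgradients $\xi_i=\sum_\alpha\omega_{i\alpha}b_\alpha\in\partial\psi_{c_i}^T(\hat g(x_i))$ such that
$$\sum_i\xi_i=0,\qquad\lambda\langle\hat h,\varphi\rangle=-\frac1n\sum_i\xi_i\cdot\varphi(x_i)\quad(\varphi\in\mathcal H). \tag{7}$$
When $T=0$ we fix a measurable choice of the weights.

We use one external estimate, the entropy bound for Besov embeddings [6, Section 3.3]. If $\mathcal O\subset\mathbb R^d$ is a ball and $2s>d$, then the unit ball of $B^{2s}_{1,\infty}(\mathcal O)$ has a supremum-norm $t$-net with at most $\exp(A_{\mathcal O}t^{-d/(2s)})$ elements, for $0<t\le1$.

**Lemma 11.** *Let $t_n\in(0,1]$ satisfy $t_n/T_n^*\to\infty$. Let $\Psi_n(x,c,g)$ be measurable, uniformly bounded, and $A/t_n$-Lipschitz in $g$. Then, in probability,*
$$\frac1n\sum_i\Psi_n(x_i,c_i,\hat g(x_i))-\mathbb E_{X,Y}\Psi_n(X,Y,\hat g(X))\to0.$$

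**Proof.** By (7), $\lambda\hat h=(1-\Delta)^{-s}\nu$ for a vector measure $\nu$ of total variation at most $A$. Finite measures embed in $B^0_{1,\infty}$, and $(1-\Delta)^{-s}$ maps this space boundedly into $B^{2s}_{1,\infty}$.

Fix $\epsilon>0$ and a ball $\mathcal O$ with $\Pr(X\notin\mathcal O)<\epsilon$. On the event (6), the restriction of $\hat g$ to $\mathcal O$ lies in a deterministic class. That class has an $\epsilon t_n$-net whose cardinality has logarithm $O((\lambda t_n)^{-d/(2s)})=o(n)$. Hoeffding's inequality and a union bound over the net show that the difference in the lemma is at most $A\epsilon$ in absolute value, with probability tending to one. □

Let $g^*(x)$ be the point chosen for the type of $P(x)$. Put
$$\Gamma(x)=R^0_{P(x)}(\hat g(x))-R^0_{P(x)}(g^*(x))\ge0.$$
Let $\beta_i$ be the total weight $\omega_{i\alpha}$ of the indices that are not active at $g^*(x_i)$.

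**Lemma 12.** *Both $\mathbb E_X[\Gamma(X)\wedge1]$ and $n^{-1}\sum_i\beta_i$ tend to zero in probability.*

**Proof.** Let $M\ge(m+1)^2$. Suppose that every nonzero $P_c(x)$ is at least $M^{-1/2}$. Since $R^0_p(0)\le m$,
$$\sum_cP_c(x)\big[\psi_c^0(\hat g(x))\wedge M\big]\ge R^0_{P(x)}(\hat g(x))\wedge\sqrt M\ge R^0_{P(x)}(g^*(x))+\Gamma(x)\wedge1.$$
The set of such $x$ has probability tending to one as $M\to\infty$. Apply Lemma 11 with $t_n=1$ to $\psi^0\wedge M$, apply the law of large numbers to $g^*$, and let $M\to\infty$. This gives
$$\frac1n\sum_i\big[\psi^0_{c_i}(\hat g(x_i))-\psi^0_{c_i}(g^*(x_i))\big]\ge\mathbb E_X[\Gamma(X)\wedge1]-o_P(1).$$

Let $\gamma>0$ be a lower bound for $\psi_c^0(g^*)-\ell_\alpha(g^*)$ over all types, classes and inactive indices. By (4),
$$\xi_i\cdot(\hat g(x_i)-g^*(x_i))\ge\psi^0_{c_i}(\hat g(x_i))-\psi^0_{c_i}(g^*(x_i))-mT+\gamma\beta_i.$$

On the other hand, for any fixed $\varphi\in\mathcal H$, (7) gives
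$$\frac1n\sum_i\xi_i\cdot(\hat g(x_i)-\varphi(x_i))=\lambda\langle\hat h,\varphi-\hat h\rangle\le\lambda\|\varphi\|^2/4.$$
Combining the last three displays,
$$\mathbb E_X[\Gamma(X)\wedge1]+\frac\gamma n\sum_i\beta_i\le A\,\mathbb E|\varphi(X)-g^*(X)|+o_P(1).$$
The expectation on the right can be made arbitrarily small with a smooth, compactly supported $\varphi$. □

To prove Theorem 4, let $p$ be resolved and let $k\notin\operatorname{argmax}p$. The polyhedral function $R^0_p$ attains its infimum on $\{g:g_k=\max_jg_j\}$, and that set is disjoint from $F(p)$. So at a resolved point $x$, a wrong prediction forces $\Gamma(x)$ to be at least a positive number depending only on $P(x)$. Lemma 12 completes the proof. □

## Appendix C. Local estimates

### C.1. Typical points and regular scales

Define the maximal function
$$M_n(x)=\sup_{r>0}\frac1{nr^d}\sum_{|x_i-x|<r}\beta_i.$$
By the Hardy–Littlewood inequality for measures, the set $\{M_n>\epsilon\}$ has Lebesgue measure at most $A(\epsilon n)^{-1}\sum_i\beta_i$. Since $X$ has a density, Lemma 12 gives $M_n(X)\to0$ in probability. So every sequence of sample sizes has a subsequence along which, for almost every $x$ under the law of $X$, $M_n(x)\to0$ in probability. It suffices to prove Theorems 6 and 7 along such subsequences, and we fix one.

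Call $x_0$ *typical* if the following hold:

* $f_0=f(x_0)>0$;
* $M_n(x_0)\to0$ in probability;
* $x_0$ is a Lebesgue point of $fP_c\mathbb I_{\mathcal X'}$, for every class $c$ and every set $\mathcal X'$ consisting of all inputs of one type.

Almost every input is typical. Fix a typical $x_0$, put $p=P(x_0)$, and let $\mathcal X_0$ be the set of inputs of the same type. From now on $g^*,W,\Pi$ and the reduced losses refer to this type.

Let $B_\rho$ be the open ball of radius $\rho$ about the origin. At scale $r$, write $y_i=(x_i-x_0)/r$. An index set $I$ is *$\epsilon$-regular at scale $r$* if it satisfies two conditions.

* **(R1)** For every class $c$ and every $\varphi\in C^{1/2}(\mathbb R^d)$ vanishing outside $B_1$,
$$\Big|\frac1{nr^d}\sum_{i\in I,\ c_i=c}\varphi(y_i)-f_0p_c\int\varphi\Big|\le\epsilon\|\varphi\|_{C^{1/2}}.$$
* **(R2)** At most $2f_0|B_1|nr^d$ indices $i\in I$ have $y_i\in B_1$, and at most $\epsilon nr^d$ of these have $x_i\notin\mathcal X_0$.

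Here $C^{1/2}$ is the Hölder space. Since $s-d/2\ge1/2$, we have $\|\varphi\|_{C^{1/2}}\le A\|\varphi\|_{H^s}$.

Given a smallest scale $r_n$ with $r_n^{2s}=o(\lambda)$, we use the set of scales
$$\mathcal S_n=\{r=2^jr_n:\ j=0,1,2,\dots,\ r^{2s}\le\lambda^{1/4}\}.$$

**Lemma 13.** *Fix $\epsilon>0$ and an integer $J\ge0$. For large $n$, the set $\{J+1,\dots,n\}$ is $\epsilon$-regular at all scales in $\mathcal S_n$ with probability at least $1-A_\epsilon/(nr_n^d)$. The constant $A_\epsilon$ does not depend on $J$ or $r_n$.*

**Proof.** By the Arzelà–Ascoli theorem and the first bound in (R2), it suffices to check (R1), with $\epsilon/2$ in place of $\epsilon$, for finitely many $\varphi$. So at each scale we must control finitely many normalized sums. Because $x_0$ is a Lebesgue point and $\max\mathcal S_n\to0$, their means converge to $f_0p_c\int\varphi$, $f_0|B_1|$ and $0$, uniformly over $\mathcal S_n$. Their variances are at most $A_\epsilon/(nr^d)$. Apply Chebyshev's inequality and sum the geometric series over the scales. □

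### C.2. The rescaled optimality equation

Put $u=\Pi(\hat g-g^*)$. There are vectors $\tilde\xi_i\in\partial\sigma^T_{c_i}(u(x_i))$ with
$$|\xi_i-\tilde\xi_i|\le A\big(\beta_i+\mathbb I_{\{x_i\notin\mathcal X_0\}}\big). \tag{8}$$
To see this, suppose first that $x_i\in\mathcal X_0$ and $\beta_i<1$. Restrict the weights to the active indices and renormalize them. Almost surely $c_i\in S$, so by Lemma 9(b) the numbers $\ell_\alpha(\hat g(x_i))-b_\alpha\cdot u(x_i)$ agree for all active $\alpha$. The new weights therefore define a subgradient of $\sigma^T_{c_i}$ at $u(x_i)$. In all other cases any subgradient satisfies (8).

Define
$$U_r(y)=\lambda r^{-2s}u(x_0+ry),\qquad\tau_r=\lambda Tr^{-2s},$$
$$\mathcal E_r(U,\Phi)=\sum_{j=0}^s\binom sjr^{2(s-j)}\int D^jU\cdot D^j\Phi.$$
By homogeneity, $\tilde\xi_i\in\partial\sigma_{c_i}^{\tau_r}(U_r(y_i))$. A change of variables in (7) gives
$$\mathcal E_r(U_r,\Phi)=-\frac1{nr^d}\sum_i\xi_i\cdot\Phi(y_i)+\lambda(\hat a-g^*)\cdot\int\Phi \tag{9}$$
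for every compactly supported $W$-valued $\Phi\in H^s$.

Fix a smooth function $\zeta$ with compact support in $B_1$, with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Put $\chi=\zeta^{2s}$ and take $\Phi=\chi U_r$. By (5),
$$\tilde\xi_i\cdot\Phi(y_i)\ge\sigma^0_{c_i}(\Phi(y_i))-m\tau_r\chi(y_i).$$

Suppose that $n$ is large, (6) holds, and $M_n(x_0)\le\epsilon$. Suppose also that $I$ is $\epsilon$-regular at scale $r$ and that $x_i\in\mathcal X_0$ for $i\notin I$. Then the last term of (9) and the errors (8) contribute at most $A\epsilon\|\Phi\|_\infty$. Apply (R1) to $\sigma_c^0(\Phi)$, and then apply Lemma 9(a). We obtain
$$
\begin{aligned}
\mathcal E_r(U_r,\Phi)+f_0\kappa\|\Phi\|_{L^1}\le{}&A\big(\epsilon\|\Phi\|_{H^s}+\tau_r\big)\\
&+\frac1{nr^d}\sum_{i\notin I}\big[m\tau_r-\sigma^0_{c_i}(\Phi(y_i))\big].
\end{aligned} \tag{10}
$$

### C.3. Decay across scales

We first record a standard energy inequality.

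**Lemma 14.** *For $0\le r\le1$ and $U\in H^s(B_1)$,*
$$\|\chi U\|_{H^s}^2\le A\Big(\mathcal E_r(U,\chi U)+A\int_{B_1}|U|^2\Big).$$

**Proof.** Let $Q_j=\int_{B_1}\zeta^{2j}|D^jU|^2$. For $1\le j<s$, integration by parts gives
$$Q_j\le A\sqrt{Q_{j-1}}\big(\sqrt{Q_j}+\sqrt{Q_{j+1}}\big).$$
By Young's inequality and induction on $j$, we get $\sum_{j<s}Q_j\le tQ_s+A_tQ_0$ for every $t>0$. Since $|D^j\chi|\le A\zeta^{2s-j}$, the Leibniz rule gives
$$\mathcal E_r(U,\chi U)\ge Q_s-A\sum_{j<s}\big(\sqrt{Q_sQ_j}+Q_j\big)\ge\tfrac12Q_s-AQ_0.$$
It also gives $\|\chi U\|_{H^s}^2\le A\sum_{j\le s}Q_j\le A(Q_s+Q_0)$. □

The $L^1$ term in (10) forces small solutions to become smaller still in the interior. The same effect produces compactly supported solutions of higher-order elliptic equations with sublinear absorption [1].

Put $\mu(r)=\sup_{B_1}|U_r|$ and $\bar r=\max\mathcal S_n$. On the event (6),
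$$\mu(\bar r)\le A\lambda\cdot\lambda^{-1/4}\cdot\lambda^{-1/2}\to0. \tag{11}$$

**Lemma 15.** *There is $\delta\in(0,1)$, depending only on $m,d,s$ and $f_0\kappa$, with the following property. Let $r'\in\mathcal S_n$, and let $\eta_r\in(0,\delta]$ be nonincreasing in $r$. Suppose that $\bar r\le1$, $\mu(\bar r)\le\delta$, and*
$$\mathcal E_r(U_r,\chi U_r)+f_0\kappa\|\chi U_r\|_{L^1}\le\eta_r\|\chi U_r\|_{H^s}+\eta_r^2 \tag{12}$$
*for all $r\in\mathcal S_n$ with $r\ge r'$. Then at all these scales,*
$$\mu(r)\le\max\{\mu(\bar r),\eta_r\}\qquad\text{and}\qquad\|\chi U_r\|_{H^s}\le A.$$

**Proof.** Lemma 14, (12) and Young's inequality give
$$\|\chi U_r\|_{H^s}^2+\|\chi U_r\|_{L^1}\le A(\mu(r)+\eta_r)^2. \tag{13}$$
For functions supported in $B_1$, the embedding of $H^s$ in the continuous functions is compact. Hence $\|\Phi\|_\infty\le t\|\Phi\|_{H^s}+A_t\|\Phi\|_{L^1}$ for every $t>0$. It follows that
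$$\mu(r/2)=4^s\sup_{B_{1/2}}|U_r|\le At(\mu(r)+\eta_r)+A_t(\mu(r)+\eta_r)^2.$$
Choose $t$ small, and then $\delta$ small. The right side is then at most $\frac12(\mu(r)+\eta_r)$ whenever $\mu(r),\eta_r\le\delta$. Induction from $\bar r$ downward proves the first claim, and (13) gives the second. □

## Appendix D. The proof of Theorem 6

Take $r_n=(\lambda T)^{1/(2s)}$, so that $nr_n^d\to\infty$. We first prove that at every typical point,
$$u(x_0)/T\to z^*\quad\text{in probability}. \tag{14}$$
This is a statistical counterpart of the first-order expansion of the exponential penalty path in linear programming [3].

By Lemma 13, there is a sequence $\epsilon_n\to0$ such that the following hold with probability tending to one: (6) is valid, $M_n(x_0)\le\epsilon_n$, and the whole sample is $\epsilon_n$-regular at every scale in $\mathcal S_n$. We may take $\epsilon_n\ge\sqrt\lambda$, so that (10) applies with $\epsilon=\epsilon_n$. It suffices to show that any deterministic sequence of samples with these properties has a subsequence along which $u(x_0)/T\to z^*$.

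**Step 1: compactness.** The last sum in (10) is empty, so (12) holds with $\eta_r=A(\epsilon_n+\sqrt{\tau_r})$. At $r=2^jr_n$ we have $\tau_r=4^{-sj}$. So there is a fixed $j_0$ such that Lemma 15 applies with $r'=2^{j_0}r_n$ for all large $n$. Put
$$Z_n(y)=U_{r_n}(y)=u(x_0+r_ny)/T=4^{sj}U_{2^jr_n}(2^{-j}y).$$
For each fixed $j\ge j_0$, the scale $2^jr_n$ eventually belongs to $\mathcal S_n$. By Lemma 15 and (11), $Z_n$ is bounded in $H^s(B_{2^{j-1}})$, and
$$\limsup_n\ \sup_{B_{2^j}}|Z_n|\le A2^{sj}.$$
A subsequence therefore converges weakly in $H^s_{\rm loc}$, and locally uniformly, to a $W$-valued function $Z$ with
$$|Z(y)|\le A(1+|y|)^s. \tag{15}$$

**Step 2: the limit equation.** Use (9) at $r=r_n$ with a smooth, compactly supported, $W$-valued $\Phi$. At this scale $\tilde\xi_i=\nabla\sigma_{c_i}^1(Z_n(y_i))$, and the functions $\nabla\sigma_c^1(Z_n)\cdot\Phi$ are bounded in $C^{1/2}$. Choose $j$ so that $B_{2^j}$ contains the support of $\Phi$. Regularity at scale $2^jr_n$, together with (8), lets us pass to the limit:
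$$\int D^sZ\cdot D^s\Phi+f_0\int\nabla\sigma_p^1(Z)\cdot\Phi=0.$$
By density, this holds for all compactly supported $W$-valued $\Phi\in H^s$.

**Step 3: the limit is constant.** Put $\tilde Z=Z-z^*$ and test with $\Phi=\chi(\cdot/\rho)\tilde Z$, where $\rho\ge1$. Lemma 14 with $r=0$, applied to $\tilde Z(\rho\,\cdot)$, bounds the first integral below by $-A\rho^{-2s}\int_{B_\rho}|\tilde Z|^2$. By Lemma 9(c) and (15), we have $\nabla\sigma_p^1(Z)\cdot\tilde Z\ge\rho^{-s}|\tilde Z|^2/A$ on $B_\rho$. Hence
$$\int_{B_{\rho/2}}|\tilde Z|^2\le A\rho^{-s}\int_{B_\rho}|\tilde Z|^2.$$
Applying this four times and using (15), we find
$$\int_{B_{\rho/16}}|\tilde Z|^2\le A\rho^{-4s}\rho^{d+2s}=A\rho^{d-2s}.$$
Since $2s>d$, letting $\rho\to\infty$ gives $Z\equiv z^*$. This proves (14).

**Step 4: the inactive indices.** Let $\beta(x,c,g)$ be the total weight, for $\psi_c^T$ at $g$, of the indices that are not active at $g^*(x)$. This function is bounded and $A/T$-Lipschitz in $g$. Lemma 11 with $t_n=T_n$, together with Lemma 12, gives $\mathbb E\,\beta(X,Y,\hat g(X))\to0$.

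The argument for (8), applied at $x_0$, gives
$$\big|\nabla R_p^T(\hat g(x_0))\big|\le\big|\nabla\sigma_p^1(u(x_0)/T)\big|+A\sum_cp_c\,\beta(x_0,c,\hat g(x_0)).$$
The constant here and the bound on the first term depend only on $m$. By (14) and Lemma 9(c), the first term tends to zero in probability. Taking expectations and integrating over $x_0$ proves the first claim of the theorem. Proposition 5 gives the second. □

## Appendix E. The proof of Theorem 7

Suppose that $T_n/T_n^*\le\Theta$. In this appendix constants may also depend on $\Theta$. Fix a typical $x_0$ at which $p$ is tied, and take $l,k,q,w$ from Lemma 10. We shall prove that
$$\liminf_n\Pr\big(\hat g_k(x_0)>\hat g_l(x_0)\big)>0. \tag{16}$$
Since $l$ is the only Bayes class at $x_0$, Fatou's lemma then proves the theorem.

We choose a small $\epsilon>0$ and then a large $N$, both independent of $n$. Set
$$r_n=Nn^{-1/d},\qquad J_c=\lfloor N^{d+s}q_c\rfloor,\qquad J=\sum_cJ_c,\qquad\rho=N^{-2(d+s)}.$$
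By (A3), $r_n^{2s}=o(\lambda)$. Let $\mathcal O_n$ be the ball of radius $\rho n^{-1/d}$ about $x_0$.

**Step 1: a cluster occurs with nonvanishing probability.** Let $\Omega_n$ be the event that:

* $\mathcal O_n$ contains exactly $J$ sample points;
* all of them lie in $\mathcal X_0$, and $J_c$ of them have label $c$ for each $c$;
* the set $I$ of the remaining indices is $\epsilon$-regular at all scales in $\mathcal S_n$.

Any given $n-J$ sample points avoid $\mathcal O_n$ and are regular with probability at least $1-A\rho^d-A_\epsilon N^{-d}$, by Lemma 13. This exceeds $1/2$ when $N$ is large. Different choices of the $J$ indices give disjoint events. Hence
$$\Pr(\Omega_n)\ge\frac12\binom nJ\prod_{c\in S}\Pr(X\in\mathcal O_n\cap\mathcal X_0,\ Y=c)^{J_c}.$$
The right side converges to
$$\frac1{2\,J!}\prod_{c\in S}\big(f_0p_c|B_1|\rho^d\big)^{J_c}>0.$$
The events (6) and $\{M_n(x_0)\le\epsilon\}$ have probability tending to one. So it suffices to show that $\hat g_k(x_0)>\hat g_l(x_0)$ on their intersection with $\Omega_n$, for large $n$. Assume instead that $\hat g_l(x_0)\ge\hat g_k(x_0)$.

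**Step 2: the rescaled solution is bounded independently of $N$.** Since $p$ is tied, we have $g_l^*=g_k^*$ and $e_l-e_k\in W$. Our assumption therefore says that $u_l(x_0)\ge u_k(x_0)$.

Let $r\in\mathcal S_n$ and $\Phi=\chi U_r$. Lemma 10 gives $\sigma_q^0(\Phi(0))\ge0$. The cluster points satisfy $|y_i|\le\rho$, and $J\rho^{1/2}\le1$. Allowing for the rounding in $J_c$, we obtain
$$\sum_{i\notin I}\sigma_{c_i}^0(\Phi(y_i))\ge N^{d+s}\sigma_q^0(\Phi(0))-A\|\Phi\|_{C^{1/2}}\ge-A\|\Phi\|_{H^s}.$$

We also have $nr^d\ge N^d$ and $\tau_r\le\Theta N^{-2s}$, so $J\tau_r/(nr^d)\le\Theta N^{-s}$. Thus (10) implies (12) at every scale in $\mathcal S_n$, with
$$\eta_r=A(\epsilon+N^{-1/2}).$$
We choose $\epsilon$ and $N$ so that this is at most $\delta$. Lemma 15 and (11) then give
$$\|U_{r_n}\|_{H^s(B_{1/2})}\le A, \tag{17}$$
where $A$ does not depend on $N$.

**Step 3: the optimality equation fails.** Use (9) at $r=r_n$ with $\Phi(y)=\chi(2y)w$. By (17), the left side is at most $A$. By (R2) and (6), the indices in $I$ and the last term contribute at most $A$ in absolute value to the right side.

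For large $N$, we have $\Phi(y_i)=w$ at all cluster points. By (5), (8) and $M_n(x_0)\le\epsilon$, their contribution is
$$-N^{-d}\sum_{i\notin I}\xi_i\cdot w\ \ge\ -N^{-d}\sum_cJ_c\,\sigma_c^0(w)-A\ \ge\ N^s|\sigma_q^0(w)|-A.$$
Hence $N^s|\sigma_q^0(w)|\le A$, with $A$ independent of $N$. Since $\sigma_q^0(w)<0$, this is false for large $N$. The contradiction proves (16). □

## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N, Commun. Partial Differ. Equ. 9 (1984) 271–312.

[2] S. Buchholz, Kernel interpolation in Sobolev spaces is not consistent in low dimensions, in: Conference on Learning Theory, 2022.

[3] R. Cominetti, J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Math. Program. 67 (1994) 169–187.

[4] K. Crammer, Y. Singer, On the algorithmic implementation of multiclass kernel-based vector machines, J. Mach. Learn. Res. 2 (2001) 265–292.

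[5] Ü. Doğan, T. Glasmachers, C. Igel, A unified view on multi-class support vector classification, J. Mach. Learn. Res. 17 (45) (2016) 1–32.

[6] D.E. Edmunds, H. Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.

[7] J. Finocchiaro, R. Frongillo, B. Waggoner, An embedding framework for consistent polyhedral surrogates, in: Advances in Neural Information Processing Systems, 2019.

[8] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.

[9] K. Gimpel, N.A. Smith, Softmax-margin CRFs: training log-linear models with cost functions, in: NAACL-HLT, 2010.

[10] T. Glasmachers, Universal consistency of multi-class support vector classification, in: Advances in Neural Information Processing Systems, 2010, pp. 739–747; erratum of 20 January 2011.

[11] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart, Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension, in: Advances in Neural Information Processing Systems, 2023; arXiv:2305.14077.

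[12] K. Karhadkar, A. Sietsema, D. Needell, G. Montúfar, Harmful overfitting in Sobolev spaces, arXiv:2602.00825, 2026.

[13] Y. Lee, Y. Lin, G. Wahba, Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data, J. Am. Stat. Assoc. 99 (2004) 67–81.

[14] Y. Liu, Fisher consistency of multicategory support vector machines, in: International Conference on Artificial Intelligence and Statistics, 2007.

[15] A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, in: Conference on Learning Theory, 2019; arXiv:1812.11167.

[16] I. Steinwart, Consistency of support vector machines and other regularized kernel classifiers, IEEE Trans. Inf. Theory 51 (2005) 128–142.

[17] A. Tewari, P.L. Bartlett, On the consistency of multiclass classification methods, J. Mach. Learn. Res. 8 (2007) 1007–1025.

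[18] Y. Wang, C. Scott, Weston–Watkins hinge loss and ordered partitions, in: Advances in Neural Information Processing Systems, 2020; arXiv:2006.07346.

[19] J. Weston, C. Watkins, Support vector machines for multiclass pattern recognition, in: European Symposium on Artificial Neural Networks, 1999, pp. 219–224.

[20] T. Zhang, Statistical analysis of some multi-category large margin classification methods, J. Mach. Learn. Res. 5 (2004) 1225–1251.

[21] Z. Zhang, C. Chen, G. Dai, W.-J. Li, D.-Y. Yeung, Multicategory large margin classification methods: hinge losses vs. coherence functions, Artif. Intell. 215 (2014) 55–78.

[22] Z. Zhang, D. Liu, G. Dai, M.I. Jordan, Coherence functions with applications in large-margin classification methods, J. Mach. Learn. Res. 13 (2012) 2705–2734.
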